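# ON THE OPTIMAL ESTIMATION OF QUANTILE SENSITIVITIES FROM PATHWISE DERIVATIVES AND LIKELIHOOD RATIO WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately a quantile sensitivity can be estimated from independent simulation runs that report an output, its pathwise derivative, and generalized likelihood ratio (GLR) weights, when only the identity linking these quantities is known. Under fourth moments and the usual conditions at the quantile, we find the smallest asymptotic variance and attain it by reweighting the runs. Conditional Monte Carlo over one input is recovered as a limit of this method. For very noisy weights, the optimal variance has a closed form and grows as the square root of the GLR variance. For weights with only $p<2$ moments, we find the minimax rate on a smoothness class. With two derivatives and $4/3<p<2$, it is $n^{-p/(p+2)}$, which is faster than either the pathwise derivatives or the weights allow separately.

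## 1 INTRODUCTION

Service guarantees and capital requirements are often written in terms of quantiles, and tuning a system to meet them calls for the derivative of a quantile with respect to a parameter. Following the batched estimator of Hong (2009), three non-batched estimators were developed: the kernel-based (KB) estimator of Liu and Hong (2009), the conditional Monte Carlo (CMC) estimator of Fu et al. (2009), and the GLR estimator of Lei et al. (2018), which builds on Peng et al. (2018).

Peng et al. (2017) analyzed the three together; see also Glynn et al. (2020). CMC and GLR converge at rate $n^{-1/2}$, KB with a shrinking bandwidth is slower, and CMC had the smallest variance in their experiment. Later work reduces the variance of GLR by conditioning and quasi-Monte Carlo (Peng et al. 2022) and treats distortion risk measures (Glynn et al. 2021, Cao et al. 2026). These results describe particular estimators. They leave open how much accuracy the simulation output contains and whether any of the estimators extracts all of it.

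KB and GLR estimate the same functions from different outputs of a run, so the law of those outputs satisfies infinitely many constraints. We take these constraints as the statistical model and obtain four results.

1. Under fourth moments and the usual conditions at the quantile, we identify the information bound and attain it with a reweighted GLR estimator (Theorem 1).
2. When CMC and GLR act on the same single input, and the output is strictly monotone in it, reweighting with enough functions of the other inputs approaches the CMC variance (Theorem 2). No conditional expectation has to be computed.
3. As the weights become noisy, the bound is given by a Fourier integral, under a nondegeneracy condition (Theorem 3). Added noise of variance $T$ costs order $T$ in GLR and exactly order $\sqrt T$ at best.
4. For weights with only $p\in(1,2)$ conditional moments, we find the minimax rates for the KB data, the GLR data, and both together (Theorem 4). In the last case, $p$ moments are worth exactly $p/(2-p)$ derivatives.

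In the Gaussian example of Peng et al. (2017), at $\theta=1$ and the median, reweighting lowers the GLR variance from 7.07 to 1.62. The variance of their CMC estimator is 1.75.

Several ingredients are known. Mixing a kernel term with a localized weight comes from Malliavin Monte Carlo (Fournié et al. 1999). Kohatsu-Higa and Pettersson (2002) and Bouchard et al. (2004) optimized the localizing function, which gives a square-root upper bound in the scalar case. Their optimality is within that family of estimators, whereas our lower bounds cover all estimators based on the outputs.

Reweighting by control variates appears in Hesterberg and Nelson (1998) and Glynn and Szechtman (2002), who also relate conditioning to control variates. Growing families of controls are studied by Oates et al. (2017) and Portier and Segers (2019), and efficiency under moment restrictions goes back to Chamberlain (1987). We know of no earlier information bound or minimax theorem for the combined outputs.

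Section 2 gives the model, the estimator and the theorems. Section 3 contains the proofs, Section 4 works out the Gaussian example, and Section 5 concludes.

## 2 QUANTILE SENSITIVITY ESTIMATION

Let $Z=h(X;\theta)$ be a simulation output with distribution function $F$, density $f$ and $\alpha$-quantile $q$, where $0<\alpha<1$. Let $D$ be its pathwise derivative in $\theta$, and let $\Psi_1,\Psi_2$ be GLR weights. The formulas behind KB and GLR are

$$f(z)=E[\Psi_2\mathbf 1\{Z\le z\}],\qquad \partial_\theta F(z)=E[\Psi_1\mathbf 1\{Z\le z\}]=-f(z)E[D\mid Z=z].$$

With $A=(1,D)$ and $B=(\Psi_2,-\Psi_1)$, they become

$$G(z)\doteq E[B\mathbf 1\{Z\le z\}]=f(z)E[A\mid Z=z].\tag{1}$$

The quantile sensitivity is $\tau=v(q)$, where $v\doteq G_2/G_1$.

A run may report further pairs satisfying (1), such as higher-order weights. We therefore allow $A,B\in\mathbb R^k$, $k\ge2$, always with $A_1=1$ and $A_2=D$. Write $W=(A,B)$, and let $P$ be the law of $(Z,W)$. The data are $n$ independent copies of $(Z,W)$. For $\varphi:\mathbb R\to\mathbb R^k$, put

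$$C_\varphi\doteq A\cdot\varphi'(Z)+B\cdot\varphi(Z).$$

We use the following conditions.

**A0** $f(q)>0$.

**A1** $E|W|<\infty$, and $E[C_\varphi]=0$ for every smooth $\varphi$ with compact support.

**A2** $E|W|^4<\infty$.

**A3** $G_1$ and $G_2$ are differentiable at $q$.

By Lemma 2 below, A1 is equivalent to (1), and it makes $f=G_1$ continuous. Define

$$c\doteq\frac{(-\tau,1,0,\dots,0)}{f(q)},\qquad \kappa\doteq\frac{v'(q)}{f(q)},\qquad \Gamma\doteq c\cdot B\,\mathbf 1\{Z\le q\}-\kappa(\mathbf 1\{Z\le q\}-\alpha).$$

Then $E\Gamma=0$, and $E\Gamma^2$ is the asymptotic variance of GLR (Peng et al. 2017, Theorem 1). Let $\mathcal C$ be the closure in $L_2(P)$ of the variables $C_\varphi$ in A1, and let $\Pi$ be the orthogonal projection onto $\mathcal C$. Set

$$\Gamma_*\doteq\Gamma-\Pi\Gamma,\qquad \sigma_*^2\doteq E\Gamma_*^2.$$

To define the estimator, choose an integer $m$ and the hat functions $\Lambda_j(z)=(1-|mz-j|)_+$, $|j|\le m^2$. Let $C$ be the vector with entries $A_l\Lambda_j'(Z)+B_l\Lambda_j(Z)$, and let $C_i$ be its value on run $i$. Let $\bar C$ and $S_n$ be the sample means of $C$ and $CC^\top$. Put

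$$w_i=\frac1n\Big(1-C_i^\top(S_n+m^{-2}I)^{-1}\bar C\Big),\qquad \tilde q=\inf\Big\{z:\sum_iw_i\mathbf 1\{Z_i\le z\}\ge\alpha\Big\},$$

$$\tilde\tau_n=\frac{\sum_iw_iB_{2,i}\mathbf 1\{Z_i\le\tilde q\}}{\sum_iw_iB_{1,i}\mathbf 1\{Z_i\le\tilde q\}},\tag{2}$$

with $\tilde\tau_n=0$ if this is undefined. Equal weights give the GLR estimator. The weights $w_i$ bring the histogram and GLR estimates of $G$ into approximate agreement. They do not depend on $\alpha$. Since $S_n$ is block tridiagonal, they cost $O(n+m^2)$ operations for fixed $k$.

**Definition 1** A family $(P_t)$ of laws satisfying A1, defined for $t$ near zero, is an *admissible path* with score $s$ if $\sup_tE_{P_t}|W|^2<\infty$ and

$$\int\Big(\frac{\sqrt{dP_t}-\sqrt{dP}}t-\frac s2\sqrt{dP}\Big)^2\to0,\qquad t\to0.$$

An estimator $T_n$ is *regular* if $\sqrt n(T_n-\tau(P_{u/\sqrt n}))$ has one and the same limit law under $P_{u/\sqrt n}$, for all $u$ and all admissible paths.

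**Theorem 1** Assume A0–A3.

(i) If $m\to\infty$ and $m=o(n^{1/16})$, then $\tilde\tau_n$ is regular and $\sqrt n(\tilde\tau_n-\tau)\xrightarrow{d}N(0,\sigma_*^2)$.

(ii) The limit law of every regular estimator is the convolution of $N(0,\sigma_*^2)$ with a probability law.

(iii) There is an admissible path such that, for every estimator $T_n$ and every nondecreasing loss $\ell\ge0$,

$$\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{|t|\le R/\sqrt n}E_{P_t}\,\ell\big(\sqrt n\,|T_n-\tau(P_t)|\big)\ge E\,\ell\big(|N(0,\sigma_*^2)|\big).$$

**Remark.** GLR is inefficient unless $c\cdot B=0$ a.s. on $\{Z\le q\}$. Indeed, $c\cdot B\in\mathcal C$ and $E[\Gamma\,c\cdot B]=E[(c\cdot B)^2\mathbf 1\{Z\le q\}]$.

The lower bounds concern procedures that see only $(Z,W)$ and know only A1. Further knowledge of the simulator can lower the bound, and the next theorem shows that CMC arises this way.

Let $a_1=1,a_2,\dots$ be bounded variables observed in a run, forming a family closed under multiplication. Let $\mathcal G$ be the $\sigma$-field they generate.

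**A4** Almost surely, A1 holds conditionally on $\mathcal G$, and the continuous conditional density of $Z$ is positive exactly on an interval. Moreover, $W$ is $\sigma(\mathcal G,Z)$-measurable.

The typical case is that $\mathcal G$ contains all inputs but one, $h$ is strictly monotone in the remaining input, and the weights come from integration by parts in that input.

**Theorem 2** Assume A0–A4, and let $\sigma_r^2$ be the bound $\sigma_*^2$ for the enlarged outputs $(a_lA,a_lB)_{l\le r}$. As $r\to\infty$, $\sigma_r^2$ decreases to the variance of

$$E[\Gamma\mid\mathcal G]=c\cdot E[B\mathbf 1\{Z\le q\}\mid\mathcal G]-\kappa\big(P(Z\le q\mid\mathcal G)-\alpha\big).\tag{3}$$

**Remark.** Expression (3) is the influence function of CMC when the quantile is also estimated by conditioning. By Theorem 1, estimator (2) attains each $\sigma_r^2$.

We next evaluate the bound when the weights are of size $1/\varepsilon$. Consider laws $P_\varepsilon$ satisfying A0–A3, and mark their quantities by a subscript $\varepsilon$. Let $M_\varepsilon(z)$ be $f_\varepsilon(z)$ times the second moment matrix of $(A,\varepsilon B)$ given $Z=z$.

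**A5** As $\varepsilon\to0$, $f_\varepsilon(q_\varepsilon)\to f_0>0$, $\tau_\varepsilon\to\tau_0$ and $\varepsilon\kappa_\varepsilon^2\to0$. Also, $M_\varepsilon(q_\varepsilon+\varepsilon u)\to f_0\Sigma$ uniformly for bounded $u$. Here $\Sigma$ is the second moment matrix of a vector $(\bar A,\bar B)$ such that $E\bar A\bar A^\top$ is positive definite and

$$E|b\cdot(\lambda\bar A+\bar B)|^2>0\qquad\text{for all }\lambda\in\mathbb C,\ b\in\mathbb C^k\setminus\{0\}.$$

The last two requirements hold whenever $\Sigma$ is nonsingular.

**Theorem 3** Under A5,

$$\lim_{\varepsilon\to0}\varepsilon\,\sigma_*^2(P_\varepsilon)=\frac1{2\pi f_0}\int_{\mathbb R}\min_{b\in\mathbb C^k}E\big|\bar A_2-\tau_0\bar A_1+b\cdot(i\omega\bar A+\bar B)\big|^2\,d\omega.\tag{4}$$

**Corollary 1** Let $P$ satisfy A0–A3. Replace $B$ by $B+\sqrt T\xi$, where $E[\xi\mid Z,W]=0$ and $E|\xi|^4<\infty$. Suppose the second moments of $(W,\xi)$ given $Z=z$ are continuous at $q$. Suppose also that $\Sigma_A=E[AA^\top\mid Z=q]$ and $\Sigma_\xi=E[\xi\xi^\top\mid Z=q]$ are positive definite. As $T\to\infty$, the GLR variance is of order $T$, while

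$$\sigma_*^2\sim\tfrac12\sqrt T\,f(q)\;c^\top(\Sigma_A\#\Sigma_\xi)\,c.$$

Here $\Sigma_A\#\Sigma_\xi=\Sigma_A^{1/2}(\Sigma_A^{-1/2}\Sigma_\xi\Sigma_A^{-1/2})^{1/2}\Sigma_A^{1/2}$ is the matrix geometric mean.

The second corollary covers, for example, weights taken from the last step of an Euler scheme with constant volatility. Let $He_j$ denote the monic Hermite polynomials for $N(0,1)$.

**Corollary 2** Let $Z=Y+\varepsilon\eta$, where $\eta\sim N(0,1)$ is independent of $(Y,D)$ and $ED^4<\infty$. Suppose $p_l(y)=f_Y(y)E[D^l\mid Y=y]$ is bounded and Lipschitz for $l=0,1,2$. At the $\alpha$-quantile $q_0$ of $Y$, suppose $p_0(q_0)>0$ and $Var(D\mid Y=q_0)>0$. Use the weights up to order $r\ge1$:

$$A=\big(D^lHe_j(\eta)\big),\qquad B=-\varepsilon^{-1}\big(D^lHe_{j+1}(\eta)\big),\qquad l\in\{0,1\},\ 0\le j<r.$$

Then, as $\varepsilon\to0$,

$$\varepsilon\sigma_*^2\to\frac{Var(D\mid Y=q_0)}{p_0(q_0)}\,I_r,\qquad I_r\doteq\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{1+\omega^2+\dots+\omega^{2r}/r!}.$$

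The variance of CMC given $(Y,D)$ satisfies the same formula with $I_\infty=1/(2\sqrt\pi)$.

**Remark.** One formula thus orders the three methods. Having no weights, as in KB, corresponds to $I_0=\infty$. The ordinary GLR weights give $I_1=1/2$, within a factor $\sqrt\pi$ of CMC, although the variance of GLR itself is of order $\varepsilon^{-2}$. Second-order weights give $I_2/I_\infty\approx1.14$.

Finally, GLR weights need not have finite variance. For example, the location score of a gamma input with shape $\nu\in(1,2)$ has moments only of order below $\nu$. For $1<p<2$ and $\beta\ge1$, let $\mathcal P$ consist of the laws with $k=2$ such that

- A1 holds, $|q|\le1$, and $E|B|^p\le M$;
- on $[-2,2]$, we have $f\ge1/M$, $E[D^2\mid Z]\le M$ and $E[|B|^p\mid Z]\le M$;
- on $[-2,2]$, the Hölder norm of $G$ of order $\beta$ is at most $M$.

For integer $\beta$, the last condition refers to a Lipschitz derivative of order $\beta-1$.

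**Theorem 4** For every sufficiently large fixed $M$, the risk $\inf_{T_n}\sup_{P\in\mathcal P}E|T_n-\tau|$ is of exact order $n^{-e}$, where $e$ is as follows.

| Data available | Exponent $e$ |
|---|---|
| $(Z,D)$, as in KB | $\beta/(2\beta+1)$ |
| $(Z,B)$, as in GLR | $(p-1)/p$ |
| $(Z,D,B)$ | $\max\{\beta/(2\beta+1),\ p/(p+2)\}$ |

**Remark.** For $\beta=2$ and $p=3/2$, the exponents are $2/5$, $1/3$ and $3/7$. The estimators in the proof use the values of $p$, $\beta$ and $M$.

## 3 EFFICIENCY ANALYSIS

### 3.1 Preliminaries

We write $Pg$ for an expectation and $\mathbb P_ng$ for a sample mean. The first lemma collects the published results that we use.

**Lemma 1**

(i) (Van der Vaart 2000, Theorems 25.20 and 25.21, Lemma 25.23) Suppose the scores of a collection of paths form a linear space containing $\Gamma_*$. Suppose $\tau(P_t)=\tau+tE[\Gamma_*s]+o(t)$ along each path. Then the convolution and local asymptotic minimax bounds hold with $N(0,E\Gamma_*^2)$ for that collection. Any estimator with $T_n-\tau=\mathbb P_n\Gamma_*+o_p(n^{-1/2})$ is regular.

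(ii) (Peng et al. 2017, Lemma 4) If $EV^2<\infty$, then $\{V\mathbf 1\{Z\le z\}:z\in\mathbb R\}$ is $P$-Donsker.

(iii) (Von Bahr and Esseen 1965) For $1\le p\le2$, $E|\mathbb P_ng-Pg|^p\le2n^{1-p}P|g-Pg|^p$.

(iv) (Tsybakov 2009, Theorem 2.2) Suppose $P_0$ and $P_1$ have squared Hellinger distance at most $1/n$. Then every estimator based on $n$ observations has, under one of them, mean absolute error at least an absolute constant times $|\tau(P_0)-\tau(P_1)|$.

**Lemma 2** Under A1, $Z$ has the bounded density $f=G_1$. The function $G$ is absolutely continuous, and

$$(G,G')(z)=f(z)E[W\mid Z=z]\quad\text{a.e.}\tag{5}$$

Conversely, (5) for some absolutely continuous $G$, with $W$ integrable, implies A1. If $\psi$ has compact support and is Lipschitz on each side of $z$, then

$$EC_\psi=G(z)\cdot\big(\psi(z-)-\psi(z+)\big),\tag{6}$$

where $\psi'$ in $C_\psi$ is the pointwise derivative.

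*Proof.* A1 says that the finite measure $E[A;Z\in dz]$ has distributional derivative $E[B;Z\in dz]$. It therefore has density $G$ plus a constant. The constant is zero because the measure is finite and $G(-\infty)=0$. Its first coordinate is the law of $Z$, so $Z$ has density $G_1$, and (5) follows. The converse and (6) follow by integrating $(G\cdot\psi)'$. □

By mollification and a distant cutoff, $C_\varphi\in\mathcal C$ for every bounded Lipschitz $\varphi$ when $E|W|^2<\infty$.

### 3.2 The Information Bound

The main difficulty in the lower bound is to perturb $P$ while keeping all the constraints exactly. The tilt $(1+ts)P$ need not be positive, and truncating $s$ violates the constraints. We repair the violation by moving a mass of order $o(t^2)$. This requires no assumption on the conditional covariance of $W$, which is singular even in the example of Section 4.

**Lemma 3** Under A1 and A2, every $s\in L_2(P)$ orthogonal to the constants and to $\mathcal C$ is the score of an admissible path.

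*Proof.* Put $H(z)=E[sB\mathbf 1\{Z\le z\}]$. The argument of Lemma 2, applied to the signed measure $sP$, gives

$$(H,H')=fE[sW\mid Z=\cdot\,]\quad\text{a.e.}$$

Thus $H$ and $H'$ are integrable, and $H$ vanishes at $\pm\infty$.

We first show that $f(z_0)=0$ implies $H(z_0)=0$. By (5), $\int_{f>0}|f'|^4f^{-3}\le EB_1^4$. Hence $f^{1/4}$ is Hölder continuous of order $3/4$, and $f(z)=O(|z-z_0|^3)$. Also, $H=0$ a.e. on $\{f=0\}$, and

$$\int_{f>0}|H|^{4/3}f^{-1/3}\le E|sA|^{4/3}<\infty.$$

This integral would diverge near $z_0$ if $H(z_0)\ne0$.

Replace each coordinate $H_l$ by $\operatorname{sgn}(H_l)(|H_l|-1/j)_+$, which has compact support in $\{f>0\}$, and then mollify finely. This gives smooth functions $H^j$ with compact support in $\{f>0\}$. By dominated convergence,

$$\int\big(|H^j-H|+|(H^j)'-H'|\big)\to0,\qquad \frac{H_1^j}{f}(Z)\to E[s\mid Z]\ \text{ in }L_2(P).$$

Let $s^{[j]}$ be $s$ clipped to $[-j,j]$, and define

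$$s_j=\frac{H_1^j}f(Z)+s^{[j]}-E[s^{[j]}\mid Z],\qquad \rho_j=\frac{(H^j,(H^j)')}{f}(Z)-E[s_jW\mid Z].$$

Each $s_j$ is bounded, and $s_j\to s$ in $L_2(P)$. Each $\rho_j$ is a square-integrable function of $Z$ with first coordinate zero. Moreover,

$$E|\rho_j|\le\int\big(|H^j-H|+|(H^j)'-H'|\big)+E|(s-s_j)W|\to0.$$

As $t\to0$, let $j=j(t)\to\infty$ so slowly that $|t|\,\|s_j\|_\infty^2\to0$ and $t^2E|\rho_j|^2\to0$. The laws

$$Q_t=\frac{(1+ts_j)P}{1+tEs_j}$$

are then differentiable in quadratic mean with score $s$.

To define $P_t$, draw $(Z,W)$ from $Q_t$. With conditional probability $\pi=\min(1,t^2|\rho_j|)$, add to $W$ the vector

$$\Delta=\frac{t\rho_j}{\pi\,(1+tE[s_j\mid Z])}.$$

Nothing is added when $\pi=0$, and $A_1=1$ is preserved. By construction, the measure $E_{P_t}[W;Z\in dz]$ has density

$$\frac{\big(G+tH^j,\ (G+tH^j)'\big)}{1+tEs_j}.$$

So $P_t$ satisfies A1 by Lemma 2.

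The total variation distance between $P_t$ and $Q_t$ is $O(t^2E|\rho_j|)=o(t^2)$. Their Hellinger distance is therefore $o(t)$, and $(P_t)$ also has score $s$. Finally,

$$E_{Q_t}[\pi|\Delta|^2]=O\big(E|\rho_j|+t^2E|\rho_j|^2\big)\to0,$$

so the second moments stay bounded. □

**Lemma 4** Assume A0–A3. Along every admissible path, the score is orthogonal to the constants and to $\mathcal C$, and $\tau(P_t)=\tau+tE[\Gamma_*s]+o(t)$.

*Proof.* Factor $dP_t-dP$ as a difference times a sum of square roots. Definition 1 and the Cauchy–Schwarz inequality give, uniformly over $|g|\le|W|$,

$$\frac{P_tg-Pg}t=E[gs]+\frac12\int gs\sqrt{dP}\,\big(\sqrt{dP_t}-\sqrt{dP}\big)+o(1).$$

The part of the integral on $\{|W|\le K\}$ is $O(K|t|)$. The rest is $O(\|s\mathbf 1\{|W|>K\}\|_2)$. Letting $t\to0$ and then $K\to\infty$ shows that the integral vanishes uniformly.

Taking $g=1$ and multiples of $C_\varphi$ proves the orthogonality. We also obtain, uniformly in $z$,

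$$F_t(z)=F(z)+tE[s\mathbf 1\{Z\le z\}]+o(t),\qquad G_t(z)=G(z)+tE[sB\mathbf 1\{Z\le z\}]+o(t).$$

Both expectations are continuous in $z$. By A0,

$$q_t=q-tE[s\mathbf 1\{Z\le q\}]/f(q)+o(t).$$

Now A3 and the quotient rule give $\tau(P_t)=\tau+tE[\Gamma s]+o(t)$. Since $s\perp\mathcal C$, we have $E[\Gamma s]=E[\Gamma_*s]$. □

**Lemma 5** Assume the conditions of Theorem 1(i). Then all $w_i$ are positive with probability tending to one. Let $g_z=V\mathbf 1\{Z\le z\}$, where $V\in\{1,B_1,B_2\}$. For each fixed $R$, uniformly in $|z-q|\le R/\sqrt n$,

$$\sum_iw_ig_z(Z_i,W_i)=Pg_z+(\mathbb P_n-P)(g_q-\Pi g_q)+o_p(n^{-1/2}).\tag{7}$$

*Proof.* Almost surely, at most two hat functions are active at $Z$, so $|C|\le2m|W|$. Let $S=E[CC^\top]$. Since $EC=0$, A2 gives

$$|\bar C|=O_p(mn^{-1/2}),\qquad \|S_n-S\|=O_p(m^2n^{-1/2}).$$

Put $u=(S_n+m^{-2}I)^{-1}\bar C$ and $u_0=(S+m^{-2}I)^{-1}\bar C$. Both inverses have norm at most $m^2$. Hence

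$$|u|=O_p(m^3n^{-1/2}),\qquad |u-u_0|=O_p(m^7n^{-1}).$$

As $\max_i|W_i|=O_p(n^{1/4})$, we get $\max_i|nw_i-1|=O_p(m^4n^{-1/4})=o_p(1)$.

The left side of (7) equals $\mathbb P_ng_z-u\cdot\mathbb P_n(Cg_z)$. Uniformly in the stated range,

$$|\mathbb P_n(Cg_z)-P(Cg_q)|\le2m\,\mathbb P_n\big(|W|^2\mathbf 1\{|Z-q|\le R/\sqrt n\}\big)+O_p(mn^{-1/2}).$$

This is $O_p(mn^{-1/4})$, by A2, the Cauchy–Schwarz inequality and the boundedness of $f$. Therefore

$$u\cdot\mathbb P_n(Cg_z)=b_m\cdot\bar C+O_p(m^4n^{-3/4}+m^8n^{-1}),\qquad b_m\doteq(S+m^{-2}I)^{-1}P(Cg_q).$$

The remainder is $o_p(n^{-1/2})$.

The deterministic vector $b_m$ minimizes $E(g_q-b\cdot C)^2+m^{-2}|b|^2$. Take any smooth $\varphi$ with compact support. Its piecewise linear interpolant converges to it uniformly, together with the derivative, and the interpolation coefficients have squared norm $O(m)$. Thus

$$\limsup_m E(g_q-b_m\cdot C)^2\le E(g_q-C_\varphi)^2.$$

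Since $b_m\cdot C\in\mathcal C$, it follows that $b_m\cdot C\to\Pi g_q$ in $L_2(P)$. Consequently,

$$b_m\cdot\bar C=(\mathbb P_n-P)\Pi g_q+o_p(n^{-1/2}).$$

Finally, Lemma 1(ii) gives $(\mathbb P_n-P)(g_z-g_q)=o_p(n^{-1/2})$ uniformly in the stated range. □

*Proof of Theorem 1.* When the weights are positive, the weighted distribution function is monotone. Applying (7) with $V=1$ at $q\pm R/\sqrt n$ shows that $\tilde q-q=O_p(n^{-1/2})$. The uniform expansion then gives

$$\tilde q-q=-\frac{(\mathbb P_n-P)(I-\Pi)\mathbf 1\{Z\le q\}}{f(q)}+o_p(n^{-1/2}).$$

Insert $z=\tilde q$ in (7) for $V=B_1$ and $V=B_2$. By A3 and the quotient rule,

$$\tilde\tau_n-\tau=\mathbb P_n\Gamma_*+o_p(n^{-1/2}).$$

By Lemmas 3 and 4, the admissible scores are exactly the mean-zero variables orthogonal to $\mathcal C$, and $\Gamma_*$ is one of them. Lemma 1(i) now proves (i) and (ii). For (iii), apply it to the rescalings of one path with score $\Gamma_*$. □

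*Proof of Theorem 2.* Work in $L_2(\sigma(\mathcal G,Z))$, which contains $\Gamma$ and all the controls $a_lC_\varphi$. Let $\mathcal C_\infty$ be the closed span of these controls. The finite-$r$ control spaces increase to $\mathcal C_\infty$, so it suffices to show that $\mathcal C_\infty^\perp=L_2(\mathcal G)$. The inclusion $L_2(\mathcal G)\subset\mathcal C_\infty^\perp$ follows from the conditional form of A1.

Conversely, let $s\perp\mathcal C_\infty$. The monotone class theorem gives $E[sC_\varphi\mid\mathcal G]=0$ a.s. By using a countable dense set of test functions, we may choose one null set for all $\varphi$.

Fix a value of $(a_1,a_2,\dots)$ outside this null set, and let $f_{\mathcal G}$ be the conditional density of $Z$. Both $s$ and $B_1$ are now functions of $Z$. Apply the argument of Lemma 2 to the conditional law and to its product with $s$. It gives $f_{\mathcal G}'=B_1f_{\mathcal G}$, and it shows that $sf_{\mathcal G}$ has an absolutely continuous version $H$ with $H'=B_1H$.

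Hence $(H/f_{\mathcal G})'=0$ on the interval $\{f_{\mathcal G}>0\}$. So $s$ is conditionally constant, that is, $s\in L_2(\mathcal G)$. □

### 3.3 Noisy Weights

*Proof of Theorem 3.* Let $\psi$ range over compactly supported functions that are Lipschitz on each side of $q$ and satisfy $\psi(q-)-\psi(q+)=c$. The difference $\psi(z)-c\mathbf 1\{z\le q\}$ is bounded and Lipschitz. Therefore the variables $C_\psi$ form a dense subset of $c\cdot B\mathbf 1\{Z\le q\}+\mathcal C$, and

$$\Big|\sigma_*-\inf_\psi\|C_\psi\|_2\Big|\le|\kappa|/2.$$

By A5, the right side is $o(\varepsilon^{-1/2})$. Writing $\psi(z)=\chi((z-q_\varepsilon)/\varepsilon)$ gives

$$\varepsilon EC_\psi^2=\int(\chi',\chi)^\top M_\varepsilon(q_\varepsilon+\varepsilon u)\,(\chi',\chi)\,du.\tag{8}$$

For an interval $J$, define

$$\mathcal E_J(\chi)=f_0\int_JE(\bar A\cdot\chi'+\bar B\cdot\chi)^2\,du.$$

Let $\mathcal V(c)$ be the infimum of $\mathcal E_{\mathbb R}$ over the Sobolev space $H^1(\mathbb R\setminus\{0\})$, subject to $\chi(0-)-\chi(0+)=c$. This is a quadratic form in $c$. We show that the infimum of (8) tends to $\mathcal V(c_0)$, where $c_0=\lim c_\varepsilon$, and then compute $\mathcal V(c_0)$.

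*Coercivity.* We claim that, on a unit interval $J$,

$$\|\chi\|_{H^1(J)}^2\le K\mathcal E_J(\chi).\tag{9}$$

Since $E\bar A\bar A^\top$ is positive definite, $\|\chi'\|_2^2\le K'(\mathcal E_J(\chi)+\|\chi\|_2^2)$. If (9) failed, this inequality and the compact embedding of $H^1(J)$ in $L_2(J)$ would produce a nonzero $\chi$ with $\mathcal E_J(\chi)=0$.

Every such $\chi$ solves $\chi'=-(E\bar A\bar A^\top)^{-1}E[\bar A\bar B^\top]\chi$. The functions with zero energy thus form a finite-dimensional space of smooth functions that is closed under differentiation. Its complexification would contain an eigenfunction $be^{\lambda u}$, contradicting A5.

*Convergence.* Take a compactly supported, piecewise smooth near-minimizer for $\mathcal V(c_0)$, and adjust its jump by $c_\varepsilon-c_0$. Substitution in (8) shows that the upper limit of the infimum is at most $\mathcal V(c_0)$.

For the lower limit, fix an integer $R\ge2$. By (9) and A5, expression (8) is at least $(1-o(1))\mathcal E_{[-R,R]}(\chi)$, uniformly in $\chi$. For some integer $1\le j<R$, the two intervals $\pm[j,j+1]$ carry at most a fraction $1/(R-1)$ of this energy. Cut $\chi$ off linearly across those intervals. By (9),

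$$\mathcal V(c_\varepsilon)\le\Big(1+\frac{K''}{R-1}\Big)\mathcal E_{[-R,R]}(\chi).$$

Letting $\varepsilon\to0$ and then $R\to\infty$ proves the convergence.

*Evaluation.* The distributional derivative of $\chi$ is $\chi'-c_0\delta_0$. Hence the Fourier transform of $\chi'$ is $c_0+i\omega\hat\chi$. Plancherel's identity gives

$$\mathcal E_{\mathbb R}(\chi)=\frac{f_0}{2\pi}\int E\big|c_0\cdot\bar A+\hat\chi(\omega)\cdot(i\omega\bar A+\bar B)\big|^2d\omega.$$

By A5, the pointwise minimizer $b(\omega)$ is unique, continuous and conjugate symmetric. It remains to check that it comes from an eligible $\chi$.

With $a=c_0+i\omega b$, the integrand is

$$E\Big|a\cdot\Big(\bar A+\frac{\bar B}{i\omega}\Big)-\frac{c_0\cdot\bar B}{i\omega}\Big|^2.$$

For large $|\omega|$, its minimizer satisfies $a=O(1/|\omega|)$, and so $b=O(1/|\omega|)$. Both functions are therefore square integrable. Thus $b$ is the transform of a real $\chi\in H^1(\mathbb R\setminus\{0\})$ with jump $c_0$. Substituting $c_0=(-\tau_0,1,0,\dots,0)/f_0$ gives (4). □

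*Proof of Corollary 1.* Take $\varepsilon=T^{-1/2}$. The noise does not change $G$, so A5 holds with $\Sigma=\operatorname{diag}(\Sigma_A,\Sigma_\xi)$. Completing the square gives

$$\min_bE|c\cdot\bar A+b\cdot(i\omega\bar A+\bar B)|^2=c^\top(\Sigma_A^{-1}+\omega^2\Sigma_\xi^{-1})^{-1}c.$$

Diagonalize the two matrices simultaneously, and use $\int(x^{-1}+\omega^2y^{-1})^{-1}d\omega=\pi\sqrt{xy}$. For GLR, $E\Gamma^2/T\to E[(c\cdot\xi)^2\mathbf 1\{Z\le q\}]>0$. □

*Proof of Corollary 2.* Let $\phi$ be the standard normal density. Gaussian integration by parts gives A1. The functions $G_1$ and $G_2$ are Gaussian smoothings of $p_0$ and $p_1$. Hence $q_\varepsilon\to q_0$, $c_\varepsilon$ converges, and $\kappa_\varepsilon$ is bounded.

Up to sign, the entries of $M_\varepsilon(z)$ are

$$\int p_l(z-\varepsilon x)He_j(x)He_{j'}(x)\phi(x)\,dx.$$

In the limit, $D$ therefore has its first two conditional moments at $Y=q_0$ and is independent of $\eta$. The nondegeneracy in A5 follows from $Var(D\mid Y=q_0)>0$ by inspecting the highest Hermite degree.

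The variables $1$ and $D-\tau_0$ are orthogonal in the limit. So the minimum in (4) is $Var(D\mid Y=q_0)$ times

$$\min_bE\Big|1+\sum_{j<r}b_j(i\omega He_j-He_{j+1})\Big|^2=\min\Big\{\sum_{j\le r}j!\,|x_j|^2:\ \sum_{j\le r}x_j(i\omega)^j=1\Big\}.$$

By the Cauchy–Schwarz inequality, this equals $(\sum_{j\le r}\omega^{2j}/j!)^{-1}$.

The CMC influence function is $(D-\tau_\varepsilon)\phi((q_\varepsilon-Y)/\varepsilon)/(\varepsilon f_\varepsilon(q_\varepsilon))$ plus a bounded term. Its variance has the stated limit because $\int\phi^2=1/(2\sqrt\pi)$. □

### 3.4 Weights with Infinite Variance

*Proof of Theorem 4.* We begin with the upper bounds. Estimate $q$ by the sample quantile of half the runs, clipped to $[-1,1]$. Since $f\ge1/M$ there, $E|\hat q-q|=O(n^{-1/2})$ uniformly on $\mathcal P$. Form an estimate $\hat G$ from the other half, and put

$$T_n=\hat G_2(\hat q)\big/\max\{\hat G_1(\hat q),1/M\}.$$

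The function $G$ is Lipschitz and $\tau$ is bounded. It therefore suffices to bound $E|\hat G(z)-G(z)|$ uniformly for $|z|\le1$.

From $(Z,D)$, use $\hat G(z)=\mathbb P_n[A\,\delta^{-1}K((Z-z)/\delta)]$, with a bounded kernel $K$ of order $\lceil\beta\rceil$ supported in $[-1,1]$. The error is $O(\delta^\beta+(n\delta)^{-1/2})$. Taking $\delta=n^{-1/(2\beta+1)}$ gives the classical first rate.

From $(Z,B)$, use $\hat G(z)=\mathbb P_n[B\mathbf 1\{Z\le z\}]$. Lemma 1(iii) gives the error $O(n^{1/p-1})$.

From all the data, we may also use, for $\delta\le1$,

$$\hat G(z)=\mathbb P_n\Big[\frac A{2\delta}\mathbf 1\{|Z-z|<\delta\}+\frac B2\operatorname{sgn}(z-Z)\Big(1-\frac{|Z-z|}\delta\Big)_+\Big].$$

This is exactly unbiased by (6). The first summand has second moment $O(1/\delta)$, and the second has $p$th absolute moment $O(\delta)$. By Lemma 1(iii), the error is

$$O\big((n\delta)^{-1/2}+n^{1/p-1}\delta^{1/p}\big).$$

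At $\delta=n^{-(2-p)/(2+p)}$, both terms equal $n^{-p/(p+2)}$. The better of this estimator and the kernel estimator gives the third rate.

For the lower bounds, fix a smooth positive density $f$ that is constant on $[-2,2]$, has $\alpha$-quantile $0$, and has bounded $f'/f$. Set $B_1=f'(Z)/f(Z)$. Let $K_0$ be a smooth function supported in $[-1,1]$ with $K_0(0)=1$. Put

$$v(z)=aK_0(z/\delta),\qquad 0<\delta\le1,\quad 0\le a\le a_0\delta^\beta,$$

where $a_0$ is small enough that $|v|\le1/2$ and $|v'|\le1/2$.

Let $p'=p/(p-1)$. Given $Z=z$, draw $D$ and $B_2$ independently as follows:

- $D=\pm1$ with probabilities $(1\pm v(z))/2$;
- $B_2=\operatorname{sgn}(v'(z))\,|v'(z)|^{-1/(p-1)}$ with probability $|v'(z)|^{p'}$, and $B_2=0$ otherwise.

Then $E[D\mid Z]=v(Z)$, $E[B_2\mid Z]=v'(Z)$ and $E[|B_2|^p\mid Z]\le1$. Since $f$ is constant on the support of $v$, (5) holds with $G=(f,fv)$. For large $M$, this law belongs to $\mathcal P$, and its sensitivity is $\tau=a$.

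Compare it with the law for $a=0$. The squared Hellinger distance is $O(\delta a^2)$ for $(Z,D)$ and $O(\delta(a/\delta)^{p'})$ for $(Z,B)$. For all the data, it is at most the sum of the two. Choose

- $\delta=n^{-1/(2\beta+1)}$ and $a=a_0\delta^\beta$ for $(Z,D)$;
- $\delta=1$ and $a=a_0n^{-1/p'}$ for $(Z,B)$;
- $\delta=n^{-1/(2\gamma+1)}$ and $a=a_0\delta^\gamma$ for all the data, where $\gamma=\max\{\beta,p/(2-p)\}$.

In the last case, $(\gamma-1)p'\ge2\gamma$. So for small $a_0$, the relevant squared distance is at most $1/n$ in every case. Lemma 1(iv) gives a risk of order at least $a$. Since $\gamma/(2\gamma+1)=\max\{\beta/(2\beta+1),p/(p+2)\}$, these are the three stated rates. □

## 4 NUMERICAL RESULTS

We evaluate the asymptotic variances exactly for the model $Z=\eta+\theta\zeta$ of Peng et al. (2017), where $\eta$ and $\zeta$ are independent standard normal variables. No simulation is involved. Take $\theta=1$ and $\alpha=1/2$, and use their weights for $f$ and $\partial_\theta F$:

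$$A=(1,\zeta),\qquad B=(-\eta,-\zeta\eta).$$

Here $q=\tau=0$, $v(z)=z/2$ and $f(0)^2=1/(4\pi)$. In the independent coordinates $x=(\zeta+\eta)/\sqrt2$ and $y=(\zeta-\eta)/\sqrt2$,

$$f(0)\Gamma=\tfrac12\big(He_2(y)-x^2\big)\mathbf 1\{x\le0\}+\tfrac14.$$

Write $\varphi_2(Z)=2b(x)$ and $\varphi_1(Z)=\sqrt2\,(u(x)-xb(x))$. Then

$$C_\varphi=(u'-xu)+y(u+b'-xb)+He_2(y)\,b.$$

Let $e_{l,j}=He_j(y)He_{l-j}(x)$ for $0\le j\le\min(2,l)$. Polynomials and compactly supported smooth functions are both dense in the Gaussian Sobolev space. Hence $\mathcal C$ is the closed span of the differences $e_{l,j}-e_{l,j-1}$.

Within the closed span of the $e_{l,j}$, which contains $\Gamma$, the complement of $\mathcal C$ has the orthogonal basis $s_l=\sum_j\binom lje_{l,j}$. For $l\ge1$, the Hermite recurrence gives

$$Es_l^2=l!\Big(1+\frac{l(l+1)}2\Big),\qquad f(0)E[\Gamma s_l]=\tfrac12(l+1)\phi(0)He_{l-1}(0).$$

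Only odd $l=2j+1$ contribute. With $t_j=\binom{2j}j4^{-j}/(2j+1)$ and $\sum_jt_j=\arcsin1=\pi/2$,

$$\sigma_*^2=\sum_{j\ge0}\frac{2(j+1)^2\,t_j}{2j^2+3j+2}=\frac\pi2+\sum_{j\ge1}\frac{j\,t_j}{2j^2+3j+2}\approx1.62.$$

The last sum is at most $(\pi/2-1)/7$, so $\sigma_*^2<1.66$ without numerical summation.

At the sample quantile, CMC has influence function $[\zeta\phi(\zeta)-\frac12(\mathbf 1\{Z\le0\}-\frac12)]/f(0)$. Its variance and that of (3) follow from

$$E[\zeta^2\phi(\zeta)^2]=\frac1{6\sqrt3\,\pi},\qquad E[\zeta\phi(\zeta)\mathbf 1\{Z\le0\}]=-\frac1{4\sqrt3\,\pi}.$$

| Estimator | Asymptotic variance |
|---|---|
| GLR with the weights above | $9\pi/4\approx7.07$ |
| CMC at the sample quantile | $\pi/4+5/(3\sqrt3)\approx1.75$ |
| Estimator (2) with the same weights | $\sigma_*^2\approx1.62$ |
| Limit in Theorem 2, with $\mathcal G=\sigma(\zeta)$ | $\pi/12+5/(3\sqrt3)\approx1.22$ |

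Table 1: Asymptotic variances for the median sensitivity in the linear Gaussian model at $\theta=1$.

## 5 CONCLUSION

The identity linking pathwise derivatives to GLR weights carries information that neither KB nor GLR uses. Under A0–A3, one reweighting of the runs extracts all of it, and under A4, enlarging the outputs recovers the CMC variance in the limit. When the weights have infinite variance, the same identity can improve the rate of convergence itself.
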